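# Forcing Functions, Randomization, and Guaranteed Convergence of the Iterates in Smooth Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study methods for minimizing a coercive $C^p$ function $\phi$ on $\mathbb R^n$, $n,p\ge2$, that use a bounded average number of evaluations per iteration. Each iteration must decrease $\phi$ by at least a constant multiple of $\sigma(\|\nabla\phi\|)$, where the forcing function $\sigma(t)$ is nondecreasing and $O(t^2)$. Put $R(t)=\sigma(t)/t^{1+(n-1)/p}$.

If $R$ is bounded near $0$, there is a randomized method of this kind whose iterates almost surely have finite total length on every such $\phi$. If $\int_0^1R(t)^{p/(n-1)}\,dt/t<\infty$, there is a deterministic one whose iterates converge on every such $\phi$. Neither result assumes convexity, isolated stationary points, or a Łojasiewicz inequality. When $\log\sigma(t)/\log t$ has a limit at $0$, both conditions are also necessary, even for mere convergence. Thus, on coercive $C^2$ functions, such methods can combine the usual quadratic decrease with guaranteed convergence for $n=2$, only by randomization for $n=3$, and not at all for $n\ge4$.

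## Contents

1. Introduction
2. Forcing Functions Compatible with Convergence
3. A Randomized Method with Iterates of Finite Length
4. A Deterministic Method
5. Necessity for Randomized Methods
6. Necessity for Deterministic Methods
7. Conclusions

References

Appendix

## 1. Introduction

A lower bound on the decrease per iteration, expressed by a forcing function, shows that the accumulation points of a descent method are stationary [12], [14]. Convergence of the entire sequence is harder to obtain. Meyer [12, Corollary 2.5] proves it by bounding the steps and assuming that the stationary points are isolated. Later work replaces isolation by a Łojasiewicz or Kurdyka–Łojasiewicz inequality and obtains *finite length*, $\sum\|x_{i+1}-x_i\|<\infty$ (see [1], [2], [11]). Without such assumptions, particular methods are known to fail [1], [5], [6], [9].

These results leave open whether a better method could succeed on every smooth problem. We show that, with bounded work per iteration, this depends on the forcing function. Under a mild regularity assumption on that function we give an exact test for randomized methods and a different exact test for deterministic ones. Whenever the randomized test is met, even finite length can be guaranteed. The Appendix compares these results with earlier work and identifies the ideas that we borrow.

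Throughout, $n,p\ge2$ are integers, and $\mathcal F$ is the class of $C^p$ functions $\phi:\mathbb R^n\to\mathbb R$ with $\phi(x)\to\infty$ as $\|x\|\to\infty$. We write
$$d=n-1,\qquad a=d/p,\qquad q=1+a.$$
Open and closed balls are denoted by $B$ and $\bar B$. The positive constants $c$ and $C$ may change from line to line.

## 2. Forcing Functions Compatible with Convergence

By a *forcing function* we mean a nondecreasing $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma(t)>0$ for $t>0$ and $\sigma(t)=O(t^2)$ as $t\to0$. (Near a nondegenerate minimizer, the total decrease available is only $O(\|\nabla\phi\|^2)$.) We call $\sigma$ *regular* if $\log\sigma(t)/\log t$ has a finite or infinite limit as $t\to0$. Set $R(t)=\sigma(t)/t^q$.

An *evaluation* returns the value of $\phi$ and its derivatives of order at most $p$ at one point. A *method* first evaluates at a given $x_0$. It chooses each later point as a Borel function of the earlier answers and a random seed. After each evaluation it may, by a Borel rule, announce an evaluated point as its next iterate. It is *deterministic* if it ignores the seed. Memory and arithmetic are not charged.

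A run is a *$\sigma$-run* if it has infinitely many iterates and, for constants $c,C$ that may depend on the run and for all $i$,
$$\phi(x_i)-\phi(x_{i+1})\ge c\,\sigma(\|\nabla\phi(x_i)\|),\tag{2.1}$$
$$x_i\text{ is announced within the first }C(i+1)\text{ evaluations.}\tag{2.2}$$
By (2.1), the limit of a convergent $\sigma$-run is stationary. We say that a method *guarantees convergence with $\sigma$* if, for every $\phi\in\mathcal F$ and every $x_0$, it produces a convergent $\sigma$-run with probability one.

**Theorem 2.1.** Let $\sigma$ be a forcing function, and consider the conditions
$$\limsup_{t\to0}R(t)<\infty,\tag{2.3}$$
$$\int_0^1R(t)^{1/a}\,\frac{dt}t<\infty.\tag{2.4}$$

(a) If (2.3) holds, some randomized method guarantees convergence with $\sigma$, and its iterates almost surely have finite length.

(b) If (2.4) holds, some deterministic method guarantees convergence with $\sigma$.

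(c) Let $\sigma$ be regular and let (2.3) fail. For every method and every $x_0$ there is a $\phi\in\mathcal F$ on which the probability of a convergent $\sigma$-run is zero.

(d) Let $\sigma$ be regular and let (2.4) fail. Then the conclusion of (c) holds for every deterministic method.

In (c) and (d), the stationary points of $\phi$ form a line segment and are all global minimizers.

The four parts are proved in Sections 3 through 6.

**Example 1.** Steepest descent with the Armijo rule produces $\sigma$-runs with $\sigma(t)=t^2$. Here $R(t)=t^{1-a}$, which gives the first three rows of Table 1. Taking $p=\max\{2,n-1\}$ shows that in every dimension some randomized method has quadratic decrease and iterates of finite length on all coercive $C^\infty$ functions.

**Table 1.** Can convergence be guaranteed on $\mathcal F$?

| $\sigma(t)$ near $0$ | Dimension | Deterministic | Randomized |
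|---|---|---|---|
| $t^2$ | $n\le p$ | yes | yes |
| $t^2$ | $n=p+1$ | no | yes |
| $t^2$ | $n\ge p+2$ | no | no |
| $t^\alpha$, $\alpha\ge2$ | $n\ge2$ | iff $\alpha>q$ | iff $\alpha\ge q$ |
| $t^q/\log^\alpha(1/t)$, $\alpha\ge0$ | $n\ge p+1$ | iff $\alpha>a$ | yes |

We will use (2.4) in another form. For $u>0$ let
$$\psi(u)=\inf\big(\{1\}\cup\{t>0:\sigma(t)\ge tu^a\}\big).$$
This function is positive and nondecreasing. For small $u$ we have $\psi(u)<1$, and then
$$\sigma(2\psi(u))\ge\psi(u)\,u^a.\tag{2.5}$$

**Lemma 2.2.** Condition (2.4) holds if and only if $\int_0^1du/\psi(u)<\infty$.

*Proof.* For $k\ge0$ let $v_k=(2^k\sigma(2^{-k}))^{1/a}$, a bounded sequence. Since $\sigma$ is monotone, (2.4) is equivalent to $\sum2^kv_k<\infty$. If $u\le v_k$, then $\psi(u)\le2^{-k}$. If $2^{-k-1}\le\psi(u)<2^{-k}$, then $\sigma(2^{-k})\ge2^{-k-1}u^a$, so $u\le2^{1/a}v_k$. Hence
$$\tfrac12\sum_{k:\,u\le v_k}2^k\ \le\ \frac1{\psi(u)}\ \le\ 1+\sum_{k:\,u\le2^{1/a}v_k}2^{k+1}.$$
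Integrate over a bounded interval $(0,u_0)$ containing all the $v_k$. □

## 3. A Randomized Method with Iterates of Finite Length

We first describe four components shared by the methods of this section and the next.

**Bounds.** A cube $Q_0$ centered at $x_0$ and a number $L$ are *valid bounds* if $\phi\ge\phi(x_0)+1$ off the interior of $Q_0$, and the derivatives of orders $1,\dots,p$ have norm at most $L$ on $Q_0$. It suffices to construct methods that are given valid bounds and may start from any $x$ with $\phi(x)\le\phi(x_0)$.

To see this, list all guesses with integer side and integer $L$. Some guess is valid, and any invalid guess is contradicted at all points of some open set. In each iteration, make one extra evaluation along a fixed dense sequence. Restart from the current iterate with the next guess whenever the present guess is contradicted or an instruction cannot be carried out. Also halve the step below, if necessary, until (3.1) holds. Only finitely many iterations use invalid guesses. They affect neither convergence, nor finiteness of length, nor the existence of the constants in (2.1) and (2.2).

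In this section, constants depend only on $n,p,\sigma,L$ and the side of $Q_0$.

**Gradient steps.** With $t=\|\nabla\phi(x)\|$, put
$$\lambda=\min\{t/L,\ \sigma(t)/t\},\qquad x^+=x-\lambda\nabla\phi(x)/t.$$
If $t=0$, put $\lambda=0$ and $x^+=x$. Then $\phi$ is nonincreasing along $[x,x^+]$, and
$$\phi(x)-\phi(x^+)\ge\lambda t/2.\tag{3.1}$$
The successor of $x$ will be $x^+$ or a point of lower value. Since $\sigma(t)\le Ct^2$ on $[0,L]$, this ensures (2.1).

**Phases.** A phase begins with a box $Q$, initially $Q_0$, that contains the current iterate $x$ and satisfies $\phi(x)<\min_{\partial Q}\phi$. Let $r=\operatorname{diam}Q$. Let the *wall* $W$ be the cross-section that bisects a longest side of $Q$, and let $m=\min_W\phi$.

Each iteration either takes the gradient step or *jumps* to a lower point of $W$, so the iterates stay in $Q$. Meanwhile the method computes lower bounds for $m$. When an iterate has a value below such a bound, the phase ends, and the half of $Q$ containing that iterate becomes the next box. The diameter is halved every $n$ phases.

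**Probes.** Identify $W$ affinely with $[0,1]^d$. Sides of subcubes refer to these coordinates, while distances are measured in $\mathbb R^n$. For a subcube $E$ of side $h$, write $\mu(E)=\min_E\phi$.

To *probe* $E$, interpolate $\phi$ on a regular grid of $p^d$ points by a polynomial of degree less than $p$ in each variable. Then evaluate $\phi$ at the lexicographically first minimizer of that polynomial on $E$. By Taylor's theorem, the resulting value $\pi(E)$ satisfies
$$\mu(E)\le\pi(E)\le\mu(E)+Kh^p,\tag{3.2}$$
with a known $K=Cr^p$. We take $K$ large enough that $Kh^p$ also bounds the error on $E$ of the Taylor polynomial of degree $p-1$.

**Lemma 3.1.** Assume (2.3). If $\phi$ decreases by a total of at most $\Delta$ in some set of at most $T$ iterations, then the corresponding lengths $\lambda$ sum to at most $C(T\Delta^a)^{1/q}$.

*Proof.* We have $\lambda\le Ct^a$, so $\lambda^q\le C(\lambda t)^a$. By (3.1), each $\lambda$ is at most a constant times the decrease in its iteration raised to the power $a/q$. Apply Hölder's inequality. □

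We now specify a randomized phase. Fix an integer $\Lambda\ge2$ so large that
$$2H<\Lambda^{a/q},\qquad\text{where }H=1+\tfrac12+\dots+\tfrac1{\Lambda^d}.\tag{3.3}$$
Divide $W$ into $\Lambda^d$ equal children, divide these in the same way, and so on. The resulting *cells* of generation $l$ have side $\Lambda^{-l}$. The *excess* of a cell $E$ with parent $E'$ is $\varepsilon(E)=\mu(E)-\mu(E')$. The children of each cell are put in a uniformly random order, independently of all other choices.

The *survey* of a cell of generation $l-1$ has rounds $j=0,1,\dots$. Round $j$ divides every surviving child into cubes of side $h=\Lambda^{-l}2^{-j}$ and probes them all. It then discards each child whose least probe value exceeds the least value of the round by more than $Kh^p$.

By (3.2), a child of zero excess is never discarded, and a child of excess greater than $2Kh^p$ does not survive round $j$. Rounds $0,\dots,j$ take at most $C2^{jd}$ probes. In the survey of $W$, the least value of a completed round minus $Kh^p$ serves as the lower bound for $m$.

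The current *chain* is $W=E_0\supset E_1\supset\cdots$, where $E_{l+1}$ is the first surviving child of $E_l$ in the random order. Iteration $N=1,2,\dots$ of the phase is as follows.

1. Let $2^l$ be the largest power of $2$ dividing $N$. Perform the next probe in the survey of $E_l$, and update the chain.
2. Evaluate $\phi$ at the center $w_N$ of $E_N$.
3. Jump to $w_N$ if $\phi(w_N)<\phi(x^+)$. Otherwise move to $x^+$.

Each iteration uses a bounded number of evaluations.

**Lemma 3.2.** (a) The expected number of cells of generation $l$ that ever enter the chain is at most $H^l$.

(b) If a cell of generation $l\ge1$ and excess $\varepsilon>0$ is in the chain for $T$ iterations, then $T\varepsilon^a\le C2^l(r\Lambda^{-l})^a$.

*Proof.* (a) List the children of a cell in the order in which its survey, continued forever, would discard them. Put those never discarded last, and break ties by a fixed rule. This list does not depend on the random orders.

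Call a child a *record* if it precedes, in the random order, all children listed after it. The expected number of records is $H$. While a child survives, so do all those listed after it, so only records can enter the chain. The orders are independent, so the expected number of descending paths of $l$ records is $H^l$.

(b) Let $j\ge0$ be least with $\varepsilon>2K(\Lambda^{-l}2^{-j})^p$. Then $\varepsilon\le Cr\Lambda^{-l}2^{-jp}$. For $j\ge1$ this follows from minimality, and for $j=0$ from the bound on $\nabla\phi$.

A cell that leaves the chain never returns. While it is there, the survey of its parent receives one probe every $2^l$ iterations. Thus $T\le C2^l2^{jd}$, and the claim follows from $pa=d$. □

**Theorem 3.3.** Assume (2.3). Given valid bounds, the expected total length of the iterates is at most a constant depending only on $n,p,\sigma,L$ and the side of $Q_0$. Hence Theorem 2.1(a) holds.

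*Proof.* It suffices to bound the expected length within a phase, conditional on the past, by $Cr^{a/q}$.

Let $m+u_N$ be the value of the iterate after $N$ iterations of the phase. Let $\lambda_N$ be the length of the gradient step computed from that iterate. We first bound $\sum\lambda_N$. Set aside the first step, the last step, and any step with $u_N\ge0>u_{N+1}$. Together they contribute at most $3r$.

*Steps with $u_N<0$.* If the phase does not end at iteration $T\ge1$, then $u_T\ge-CrT^{-1/a}$. Indeed, the survey of $W$ has received at least $T/2$ probes, and before its first round is complete the bound on $\nabla\phi$ suffices. By Lemma 3.1, the steps with $u_N<0$ and $N<T$ have total length at most $Cr^{a/q}$, uniformly in $T$.

*Steps with $u_{N+1}\ge0$.* For the chain of iteration $N\ge1$,
$$u_N\le\phi(w_N)-m\le\sum_{l=1}^N\varepsilon(E_l)+Lr\Lambda^{-N}.$$
If $u_N\le2Lr\Lambda^{-N}$, then $\lambda_N\le C(r\Lambda^{-N})^{a/q}$, and these terms sum to at most $Cr^{a/q}$. Otherwise $0<u_N\le2^{l+1}\varepsilon(E_l)$ for some $l\ge1$, and we charge the step to such a cell $E_l$.

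The iterations charged to one cell decrease $\phi$ by at most $2^{l+1}\varepsilon(E_l)$ in total. By Lemmas 3.1 and 3.2(b), their steps have total length at most $C2^l(r\Lambda^{-l})^{a/q}$. Lemma 3.2(a) and (3.3) now give
$$\mathbb E\sum_N\lambda_N\le Cr^{a/q}\sum_{l\ge0}(2H\Lambda^{-a/q})^l\le Cr^{a/q}.$$

*Jumps.* If the chains of iterations $N$ and $N+1$ agree through generation $N$, then $\|w_{N+1}-w_N\|\le r\Lambda^{-N}$. If they first differ in generation $l\le N$, this distance is at most $r\Lambda^{1-l}$, and a new cell of generation $l$ has entered. Therefore
$$\mathbb E\sum_N\|w_{N+1}-w_N\|\le Cr\sum_{l\ge0}(H/\Lambda)^l\le Cr.$$
The first jump has length at most $r$. Each later jump is no longer than the sum of the gradient steps and the movements of $w_N$ since the preceding jump. The total length in the phase is thus at most $r+2\sum\lambda_N+\sum\|w_{N+1}-w_N\|$. □

## 4. A Deterministic Method

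We keep the bounds, gradient steps, phases and probes, but replace the surveys by branch and bound.

The *search* of a dyadic subcube $D\subseteq W$ proceeds by generations, beginning with $D$ itself. To *examine* a cube is to probe it and evaluate $\phi$ at its center. Once a generation of side $h$ has been examined, its member $E$ is *retained* if $\pi(E)-Kh^p$ is at most the least value found in the search. The next generation consists of the $2^d$ dyadic children of each retained cube.

Let $e_N$ be the least value found after $N$ examinations, minus $\mu(D)$. The obvious estimate $e_N^a=O(1/N)$ is not enough to reach (2.4). We need the following improvement.

**Lemma 4.1.** $\sum_Ne_N^a<\infty$.

*Proof.* Write $\mu=\mu(D)$. Call a dyadic cube $E\subseteq D$ of side $h$ *low* if $\mu(E)\le\mu+2Kh^p$. The parent of a low cube is low. Cubes containing a minimizer are always retained, so the error after the generation of side $h$ is at most $Kh^p$. Hence every retained cube is low. Call the maximal cubes that are not low *holes*. Their interiors are disjoint.

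We claim that, for a sufficiently large fixed integer $\nu\ge2$, if all dyadic subcubes of $E$ of side $2^{-\nu}h$ are low, then
$$\phi\le\mu+7Kh^p\quad\text{on }E.\tag{4.1}$$
Let $P$ be the Taylor polynomial of $\phi-\mu$ of degree $p-1$ on $E$. Each of these subcubes has a point where $|P|\le3Kh^p$. By equivalence of norms on polynomials,
$$\max_E|P|\le3Kh^p+C2^{-\nu}\max_E|P|.$$
For large $\nu$ this gives $\max_E|P|\le6Kh^p$, proving (4.1).

Now let $j$ satisfy $e_1>K2^{-jp}$. Consider the tree of examined cubes through the last generation after which the error still exceeds $K2^{-jp}$. All its cubes have side greater than $2^{-j}$, and at least half are leaves.

A leaf that is not low is a hole. For a low leaf, apply the claim to a dyadic subcube of side $2^{-j-\nu}$ containing its center. Inequality (4.1) fails at that center, so the leaf contains a hole of side at least $2^{-j-2\nu}$.

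Let $n_j$ count the holes of side at least $2^{-j-2\nu}$. The tree has at most $2n_j$ cubes, and one more generation multiplies its size by at most $1+2^d$. Thus $\#\{N:e_N>K2^{-jp}\}\le Cn_j$, and
$$\sum_Ne_N^a\le C\sum_j2^{-jd}n_j\le C\sum_{\text{holes }E}\operatorname{vol}E<\infty.\qquad\square$$

The search of $W$ supplies lower bounds tending to $m$, namely the least value found minus $Kh^p$ after each generation.

It also supplies an *anchor*. Order the children of every cube in a fixed way, and take the center of the lexicographically first retained cube in the last complete generation. The ancestor of this cube in any fixed generation can only move forward in the order, so it is eventually constant. Hence the anchors converge to a point $w^*$. Since retained cubes are low, $\phi(w^*)=m$.

List the dyadic subcubes of $W$ as $D_0=W,D_1,\dots$. Iteration $N$ of a phase is as follows.

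1. Let $2^l$ be the largest power of $2$ dividing $N$. Examine the next cube in the search of $D_l$. Let $w_N$ be the current anchor.
2. Among the evaluated points $y\in W$ with $\|y-w_N\|\le\frac12\|x^+-w_N\|$, choose one of least value, if there is any.
3. Jump to this point if its value is below $\phi(x^+)$. Otherwise move to $x^+$.

**Theorem 4.2.** Under (2.4) and given valid bounds, these iterates converge. Hence Theorem 2.1(b) holds.

*Proof.* If there are infinitely many phases, the boxes shrink to a point. Otherwise, index the iterates $x_N$ within the final phase. Then $u_N=\phi(x_N)-m\ge0$ for all $N$. Also $\lambda_N\to0$ by (2.1). Put $\rho_N=\|x_N-w^*\|$.

Fix $\delta>0$ and a dyadic cube $D\ni w^*$ of diameter less than $\delta/4$. Its search receives a fixed fraction of the iterations. By Lemma 4.1, its best value after iteration $N$ is $m+\hat e_N$, where $\sum\hat e_N^a$ converges over the large $N$.

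For large $N$ we have $\|w_N-w^*\|<\delta/8$. A jump in iteration $N$ then gives
$$\rho_N\le\tfrac12\|x_{N-1}^+-w^*\|+\delta/4.\tag{4.2}$$
Thus $\rho_N\ge\delta$ implies $\|x_{N-1}^+-w^*\|\ge\delta$. In that case every evaluated point of $D$ was eligible in step 2, so $u_N\le\hat e_N$.

If $u_N=0$, then $\lambda_N=0$. If $u_N>0$ and $\|\nabla\phi(x_N)\|<\psi(u_N)$, the definition of $\psi$ gives $\lambda_N\le u_N^a$. In the remaining case, (3.1) gives
$$\lambda_N\le\frac{2(u_N-u_{N+1})}{\psi(u_N)}\le2\int_{u_{N+1}}^{u_N}\frac{du}{\psi(u)}.$$
With Lemma 2.2, we conclude that
$$\sum_{N:\ \rho_N\ge\delta}\lambda_N<\infty.\tag{4.3}$$

By (4.2), for large $N$ the sequence $\max\{\rho_N,2\delta\}$ can increase only when $\rho_N\ge\delta$, and then by at most $\lambda_N$. It therefore converges. Since $\delta$ is arbitrary, $\rho_N$ has a limit $\rho$.

If $\rho=0$, then $x_N\to w^*$. If $\rho>0$, take $\delta=\rho/2$. Then (4.2) excludes jumps for large $N$, and (4.3) shows that $\{x_N\}$ is Cauchy. □

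## 5. Necessity for Randomized Methods

In this section and the next, $\sigma$ is regular and one of (2.3), (2.4) fails. The limit of $\log\sigma(t)/\log t$ is then at most $q$. So, for each $\eta>0$,
$$\sigma(t)\ge t^{q+\eta}\quad\text{for all small }t.\tag{5.1}$$

Fix a method and $x_0$. We build $\phi$ from nested troughs that slope alternately left and right. Inequality (2.1) drives the iterates toward the low end of each trough before the method has found the next one.

Write $x=(\xi,y)\in\mathbb R\times\mathbb R^d$, and put $\theta=p/(p+1)$. The *norm* of a function will be the supremum of the absolute values of its partial derivatives of orders $0,\dots,p$.

Call a run *$k$-admissible through $I$* if:

- for $k\le i\le I$, the iterate $x_i=(\xi_i,y_i)$ is announced within $ki$ evaluations, $\phi(x_i)\le k$, and $(-1)^k\xi_i\le\frac12$;
- for $k\le i<I$, inequality (2.1) holds with $c=1/k$.

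This property is determined by the seed and the first $kI$ answers. For all large $k$ of a suitable parity, a convergent $\sigma$-run is $k$-admissible through every $I$.

Fix an even $C^p$ function $b$ such that $b=1$ on $[0,1]$, $b(v)=1-\frac12(v-1)^{p+1}$ on $[1,2]$, $b'<0$ on $(1,8)$, and $b=0$ on $[8,\infty)$. For real $\tau$, put $\tau_j=2^{-j}\lfloor2^j\tau\rfloor$ and
$$h_\tau(\xi)=\sum_{j\ge0}2^{-(p+1)j-1}\big(1-b(2^j(\xi-\tau_j))\big).$$
These functions have uniformly bounded norms. They satisfy $0\le h_\tau\le1$, $h_\tau(\tau)=0$ and $(\xi-\tau)h_\tau'(\xi)\ge0$.

If $0<|\xi-\tau|\le6$, the term with $3<2^j|\xi-\tau|\le6$ shows that $h_\tau'(\xi)\ne0$. The same term gives $|h'_\tau(\xi)|\ge c_0>0$ for $\frac12\le|\xi-\tau|\le6$, uniformly in $\tau$.

**Lemma 5.1.** Suppose numbers $\xi^1,\xi^2,\dots$ are chosen successively, each as a function of the derivatives of $h_\tau$ of orders $0,\dots,p$ at the earlier ones. For all but countably many $\tau$, none of them equals $\tau$. If the choices are Borel and also use a random seed, then for almost every $\tau$, almost surely none equals $\tau$.

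*Proof.* Near $\xi\ne\tau$, all but finitely many terms of the series equal their coefficients. So for fixed $\xi$, the answer has only countably many possible values as $\tau\ne\xi$ varies. By induction, the numbers that can be chosen up to and including a first hit form a countable set independent of $\tau$. This proves the first assertion. The second follows from Fubini's theorem. □

Let $V(\xi)=\max\{|\xi|-2,0\}^{p+1}$ and
$$F_1(\xi,y)=V(\xi)+V(\|y\|)+1-b(\|y\|).$$
Given a center $z\in\mathbb R^d$ and a radius $r\le1$, write $\beta(y)=b(\|y-z\|/r)$. A *trough* is a $C^p$ function $F$ such that:

- $F-F_1$ has finite norm;
- $F=V(\xi)+(1-\beta(y))g(\xi)$ for $\|y-z\|\le2r$, where $g$ is a positive $C^p$ function;
- the stationary set of $F$ is $[-2,2]\times\bar B(z,r)$.

Every trough is coercive and nonnegative, and its gradient norm tends to infinity at infinity. The function $F_1$ is a trough with $z=0$ and $r=1$.

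A *profile* for stage $k$ is a function $f=\Phi\circ h_\tau$ with $(-1)^k\tau\in[1,2]$. Here $\Phi$ maps $[0,1]$ onto an interval $[s,S]\subset(0,\frac12]$, and $\Phi'=\chi(\Phi)$ for a smooth, positive, nondecreasing $\chi$ on $(0,\infty)$.

**Lemma 5.2.** Given a trough $F$ and $k\ge1$, there is a $\kappa>0$ such that the following hold for $G=F+\beta f$, whenever $f$ is a profile of sufficiently small norm.

(a) The stationary set of $G$ is $\{\tau\}\times\bar B(z,r)$, and $\min G=s$. For $|\xi|<3$ and $\|y-z\|<2r$, the vector $\nabla_yG$ is a nonnegative multiple of $y-z$. It vanishes if $\|y-z\|\le r$.

(b) For $s\le\ell\le S$, let $I(\ell)$ be the least integer exceeding
$$k+k\int_\ell^k\frac{du}{\sigma(\kappa u^\theta)}+k\int_\ell^{2S}\frac{du}{\sigma(\kappa\chi(u/2))}.$$
Suppose a run is $k$-admissible through $I(\ell)$, and its objective has the same values and gradients as $G$ at $x_k,\dots,x_{I(\ell)}$. Then $G(x_{I(\ell)})<\ell$.

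*Proof.* Outside $U=(-3,3)\times B(z,2r)$, the norm $\|\nabla F\|$ is bounded away from zero. The same then holds for $\|\nabla G\|$, uniformly for small $f$. Inside $U$,
$$\nabla_yG=-(g-f)\nabla\beta,\qquad\partial_\xi G=V'+\beta f'+(1-\beta)g'.$$
Here $g-f\ge c$, $\beta\ge\frac12$, $V'f'\ge0$, $|V'|\ge V^\theta$, and $\|\nabla\beta\|\ge(1-\beta)^\theta\ge1-\beta$. It follows that $\|\nabla\beta\|+|V'|+|f'|\le C\|\nabla G\|$, and hence
$$F^\theta+|f'|\le C\|\nabla G\|\quad\text{on }U.$$
These relations and the coercivity of $G$ prove (a).

For (b), let $(-1)^k\xi\le\frac12$ and $u=G(x)\le k$. In $U$ we have $|f'|\ge c_0\chi(f)$, and either $F\ge u/2$ or $f\ge u/2$. So, with $\kappa$ depending only on $F$ and $k$, every such $x$ in or outside $U$ satisfies one of
$$\|\nabla G\|\ge\kappa u^\theta;\qquad\qquad u\le2S\ \text{ and }\ \|\nabla G\|\ge\kappa\chi(u/2).$$

Let $Z(u)$ be the sum of the two integrands in (b), the second being taken as zero for $u>2S$. Then $Z$ is nonincreasing. An admissible step from value $u_i$ to value $u_{i+1}$ therefore satisfies $k\int_{u_{i+1}}^{u_i}Z\ge1$. If $G(x_{I(\ell)})\ge\ell$, summation gives $I(\ell)-k\le k\int_\ell^kZ$, contrary to the definition of $I(\ell)$. □

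Fix $\gamma$ with $0<\gamma<\min\{a,q(1-\theta)\}$. By (5.1), $\sigma(\kappa u^\theta)\ge cu^{q-\gamma}$ on $(0,k]$. Consequently, with $C$ independent of the profile,
$$\ell^aI(\ell)\le C\ell^\gamma+k\ell^a\int_\ell^{2S}\frac{du}{\sigma(\kappa\chi(u/2))}.\tag{5.2}$$

The next lemma opens a new trough and removes the old stationary points.

**Lemma 5.3.** Let $G$ be as in Lemma 5.2. Let $\hat G$ be a $C^p$ function that differs from $G$ by a function of finite norm, has the same stationary set, and equals $G$ for $\xi$ near $\tau$. Suppose that $\bar B(z',8r')\subset B(z,r)$ and that
$$\hat G=V(\xi)+\hat f(\xi)\quad\text{on }\mathbb R\times\bar B(z',8r'),\qquad\hat f>0.$$
Put $\hat\beta(y)=b(\|y-z'\|/r')$. For every $\omega>0$ there is a function $P$ of arbitrarily small norm, supported where $|\xi-\tau|\le\omega$ and $\|y-z\|\le3r$, such that $\hat G-\hat\beta\hat f+P$ is a trough with center $z'$ and radius $r'$.

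*Proof.* Put $\tilde F=\hat G-\hat\beta\hat f$. Over $\bar B(z',8r')$ it equals $V+(1-\hat\beta)\hat f$. Its stationary set is therefore the union of $[-2,2]\times\bar B(z',r')$ and
$$\Gamma=\{\tau\}\times\big(\bar B(z,r)\setminus B(z',8r')\big).$$
Decrease $\omega$ so that $\omega<1$ and $\hat G=G$ for $|\xi-\tau|\le\omega$. The open set
$$O=\{|\xi-\tau|<\omega/8,\ \|y-z'\|>4r',\ \|y-z\|<2r\}$$
contains $\Gamma$. On $O$ we have $(y-z')\cdot\nabla_y\tilde F\ge0$. Over $\bar B(z',8r')$ this follows from the formula for $\tilde F$. Elsewhere it follows from Lemma 5.2(a), because $(y-z')\cdot(y-z)>0$ when $\|y-z\|\ge r$.

Choose a smooth $v(y)$, supported in $B(z,3r)$, that vanishes on $\bar B(z',2r')$ and equals $\|y-z'\|$ on $O$. Let $P=\epsilon\,b(8(\xi-\tau)/\omega)\,v(y)$ with $\epsilon>0$. Then $(y-z')\cdot\nabla_y(\tilde F+P)>0$ on $O$. On the compact set $\operatorname{supp}P\setminus O$ the gradient of $\tilde F$ does not vanish, so small $\epsilon$ creates no stationary point there. □

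**Lemma 5.4.** Suppose that for every trough $F$ and every $k$ there are a trough $F'$, with center $z'$ and radius $r'$, and an integer $I$ such that:

(i) $\bar B(z',8r')\subset B(z,r)$, and $F'-F$ has norm at most $2^{-k}$ and vanishes outside $\mathbb R\times B(z,8r)$;

(ii) with probability at least $1-2^{1-k}$, the run on $F'$ is not $k$-admissible through $I$, and its first $kI$ evaluations avoid $\mathbb R\times\bar B(z',8r')$.

Then there is a $\phi\in\mathcal F$, whose stationary set is a segment of global minimizers, on which a convergent $\sigma$-run has probability zero.

*Proof.* Starting with $F_1$, obtain $F_{k+1}$ from $F_k$ by the hypothesis for $k$. By (i), the $F_k$ converge in norm to a nonnegative $\phi\in\mathcal F$, and the balls $B(z_k,8r_k)$ shrink to a point $y^*$. Moreover, $\phi=F_k$ outside $\mathbb R\times B(z_k,8r_k)$.

Thus $\phi$ has no stationary point with $y\ne y^*$. Since $\phi(\xi,y^*)=V(\xi)$, its stationary set is $[-2,2]\times\{y^*\}$, where $\phi=0$.

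On the event in (ii), the runs on $\phi$ and $F_{k+1}$ have the same first $kI$ answers. By the Borel–Cantelli lemma, almost surely these events occur for all large $k$. This excludes a convergent $\sigma$-run. □

**Theorem 5.5.** If $\sigma$ is regular and (2.3) fails, every method satisfies the hypothesis of Lemma 5.4. Hence Theorem 2.1(c) holds.

*Proof.* Use $f=s(1+h_\tau)$, so that $\chi\equiv s$ and $S=2s$. Put $I=I(s)$ and $N=kI$. Since $G\ge s$, no run on $G$ is $k$-admissible through $I$. By (5.2),
$$s^aN\le Cs^\gamma+C/R(\kappa s),$$
which tends to zero along a sequence $s\to0$.

Put $r'=As^{1/p}$. For small $s$, the norm of $\hat\beta f$ is at most $CA^{-p}$, and that of $\beta f$ is $O(s)$. The ball $B(z,r)$ contains at least $c(r/A)^ds^{-a}$ disjoint closed balls of radius $8r'$. Choose $A$ and then $s$ so that the two norms sum to less than $2^{-k}$ and there are at least $2^kN$ such balls. These choices do not depend on $\tau$.

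By Lemma 5.1, choose $\tau$ so that the run on $G$ almost surely never evaluates on the hyperplane $\xi=\tau$. For small $\omega$, its first $N$ evaluations meet the slab $|\xi-\tau|\le\omega$ with probability at most $2^{-k}$. By averaging, one of the balls, $\bar B(z',8r')$, contains one of their $y$-components with probability at most $2^{-k}$.

Apply Lemma 5.3 with $\hat G=G$ and $\hat f=f$. The resulting $F'$ equals $G$ outside the slab and $\mathbb R\times\bar B(z',8r')$, so (i) and (ii) hold. □

## 6. Necessity for Deterministic Methods

When $R$ is bounded, the preceding count no longer hides the next trough. Against a deterministic method we can instead lower the unexplored region in many installments, always keeping it above the value of the current iterate.

**Theorem 6.1.** If $\sigma$ is regular and (2.4) fails, every deterministic method satisfies the hypothesis of Lemma 5.4. Hence Theorem 2.1(d) holds.

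*Proof.* By Theorem 5.5 we may assume (2.3). Put $\eta=1/(2p)$. From (2.3) and (5.1),
$$cu\le\psi(u)\le u^{1-\eta}\quad\text{for small }u.\tag{6.1}$$
Fix $F$, $k$, and the constant $\kappa$ of Lemma 5.2. We will choose a large $A$, then a large $M$, then a small $S$, and finally $\tau$. Constants $C$ are independent of these choices. Constants $C_M$ may depend on $M$.

*Step 1: the profile.* Let $\chi(u)$ be $2/\kappa$ times the average of $\psi(Muv)$ against a fixed smooth probability density in $v$ supported in $[2,4]$. Then $\chi$ is smooth and nondecreasing, and
$$2\psi(2Mu)\le\kappa\chi(u)\le2\psi(4Mu).\tag{6.2}$$
Differentiating the density and using (6.1) gives $|u^i\chi^{(i)}(u)|\le C_Mu^{1-\eta}$ for $u\le1$ and $i\le p$.

By Lemma 2.2, $\int_0^Sdu/\chi(u)=\infty$. Choose $s$ with $\int_s^Sdu/\chi(u)=1$. This determines $\Phi$, and hence $f=\Phi\circ h_\tau$. By (2.5), (6.1) and (6.2),
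$$\int_s^{2S}\frac{u^a\,du}{\sigma(\kappa\chi(u/2))}\le M^{-a}\int_s^{2S}\frac{du}{\psi(Mu)}\le M^{-a}\left(\frac{3s}{\psi(Ms)}+4\int_s^S\frac{dv}{\psi(4Mv)}\right)\le CM^{-a}.$$

Let $J\ge1$ be least with $2^{Jp}s\ge S$. For $0\le j\le J$ put
$$\ell_j=2^{(J-j)p}s,\qquad\rho_j=A\ell_j^{1/p}.$$
For $1\le j\le J$ put $N_j=kI(\ell_j)$, a nondecreasing sequence. Since $\sum_{\ell_j\le u}\ell_j^a\le2u^a$, inequality (5.2) gives
$$\sum_{j=1}^JN_j\rho_j^d\le CA^d(S^\gamma+M^{-a}).\tag{6.3}$$

*Step 2: lowering the unexplored region.* Fix a smooth $\Theta$ with $\Theta'>0$, with $\Theta(v)=v$ for $v\le2$, and with $\Theta(v)=3-1/v$ for large $v$. Put $f_j=\ell_j\Theta(f/\ell_j)$. Then $f_0=f$ and $\min\{f,2\ell_j\}\le f_j\le3\ell_j$. Also $f_j=f$ wherever $f\le2\ell_j$, and $f_j'$ has the sign of $f'$. Furthermore,
$$|f_j^{(i)}|\le C_M\ell_j^{1-i\eta}\qquad(0\le i\le p).\tag{6.4}$$

To verify (6.4), write $\mathcal D=u\,d/du$. Differentiation along $\Phi$ acts as $(\chi/u)\mathcal D$, and
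$$|\mathcal D^i(\chi/u)|\le C_Mu^{-\eta},\qquad|\mathcal D^i(\ell_j\Theta(u/\ell_j))|\le C\min\{u,\ell_j\}.$$
So the $i$th derivative of $\ell_j\Theta(\Phi/\ell_j)$ is at most $C_M\min\{u,\ell_j\}u^{-i\eta}\le C_M\ell_j^{1-i\eta}$, where $u=\Phi$. Composition with $h_\tau$ preserves this bound.

Let $G_0=G=F+\beta f$ and $\Omega_0=B(z,r)$. For $j=1,\dots,J$, let $Y_j$ consist of the $y$-components of the first $N_j$ evaluation points of the run on $G_{j-1}$. Put
$$\Omega_j=\{y:\operatorname{dist}(y,\,Y_j\cup\Omega_{j-1}^c)>\rho_j\}.$$
By a fixed mollification rule, choose a smooth $\zeta_j:\mathbb R^d\to[0,1]$ that equals $1$ on $\Omega_j$, has compact support in $\Omega_{j-1}\setminus Y_j$, and has $i$th derivatives bounded by $C\rho_j^{-i}$ for $i\le p$. Set
$$G_j=G_{j-1}+\zeta_j(y)\big(f_j(\xi)-f_{j-1}(\xi)\big).$$
The runs on $G_{j-1},G_j,\dots,G_J$ have the same first $N_j$ evaluations and answers.

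Over $B(z,r)$, the function $G_j-V$ is a convex combination of $f_0,\dots,f_j$ with weights depending on $y$. Over $\Omega_j$ it equals $f_j$. Hence $\partial_\xi G_J\ne0$ over $B(z,r)$ when $\xi\ne\tau$. For $\xi$ near $\tau$ we have $f<2s$, so $G_J=G$ there. Thus $G_J$ has the same stationary set as $G$.

The numbers $\ell_j,\rho_j,N_j$ do not depend on $\tau$, and $\zeta_j$ is determined by $Y_1,\dots,Y_j$. So Lemma 5.1 applies to the first $N_J$ evaluations of the run on $G_J$. Choose $\tau$ and $\omega>0$ so that they avoid the slab $|\xi-\tau|\le\omega$.

*Step 3: the run on $G_J$ is not $k$-admissible through $I(s)$.* If $G_j(x)\ne G(x)$, then $y\in B(z,r)$ and $f(\xi)>2\ell_j$, so $G_j(x)\ge2\ell_j$. Therefore
$$G_j=G\quad\text{on the open set }\{G_j<\ell_j\}.\tag{6.5}$$

Suppose the run is $k$-admissible through $I(s)$. We show by induction on $j\ge1$ that its values and gradients at $x_k,\dots,x_{I(\ell_j)}$ are those of $G$. For $j=1$ this holds because the first $N_1$ answers come from $G_0$.

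If it holds for some $j<J$, Lemma 5.2(b) shows that the value at $x_{I(\ell_j)}$ is below $\ell_j$. The later iterates through $I(\ell_{j+1})$ also have values below $\ell_j$, and their answers come from $G_j$. Now (6.5) completes the induction.

For $j=J$, Lemma 5.2(b) gives $G(x_{I(s)})<s=\min G$, a contradiction.

*Step 4: the size of the change.* We will apply Lemma 5.3 with $\hat G=G_J$, $\hat f=f_J$ and $r'=\rho_J$. The change from $F$, apart from $P$, is
$$\beta f+\sum_{j=1}^J\zeta_j(f_j-f_{j-1})-\hat\beta f_J.\tag{6.6}$$
By (6.4), both $f$ and $\beta f$ have norm at most $C_MS^{1/2}$. In particular, Lemma 5.2 does apply for small $S$.

Consider a derivative of the $j$th summand of order $i$ in $\xi$ and $i'$ in $y$, with $i+i'\le p$. It is at most $C_M\ell_j^{1-i\eta-i'/p}$. Unless $i'=p$, the exponent is at least $\eta$, and the sum over $j$ is at most $C_MS^\eta$. If $i'=p$, the derivative is at most $C\ell_j\rho_j^{-p}=CA^{-p}$ and vanishes outside $\Omega_{j-1}\setminus\Omega_j$. These sets are disjoint, so the same bound holds for the sum.

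The term $\hat\beta f_J$ obeys the same bounds. Hence (6.6) has norm at most $CA^{-p}+C_MS^\eta$.

*Step 5: the new trough.* Choose $A$, $M$ and $S$, in that order, so that this norm is less than $2^{-k}$, so that $10\rho_1<r/2$, and, using (6.3), so that
$$\sum_jN_j(10\rho_j)^d<(r/2)^d.$$
By comparison of volumes, some $z'\in B(z,r/2)$ has distance greater than $10\rho_j$ from $Y_j$ for every $j$.

Since $\rho_j+\dots+\rho_J<2\rho_j$, a point outside $\Omega_J$ lies within $2\rho_j$ of some $Y_j$, or within $2\rho_1$ of the complement of $B(z,r)$. It follows that $\bar B(z',8\rho_J)\subset\Omega_J$. In particular, this ball misses $Y_J$.

Lemma 5.3 now gives a trough $F'$ satisfying (i). Its run has the same first $N_J=kI(s)$ answers as the run on $G_J$. By Step 3, (ii) holds with $I=I(s)$ and probability one. □

## 7. Conclusions

For coercive $C^p$ objectives, bounded average work per iteration, and regular forcing functions, the possibility of guaranteeing convergence is decided by the ratio $R(t)=\sigma(t)/t^{1+(n-1)/p}$. Randomized methods require $R$ to be bounded near zero, and can then guarantee finite length as well. Deterministic methods require $R^{p/(n-1)}$ to be integrable against $dt/t$ near zero.

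The methods constructed here are not proposed for computation, since their constants grow at least exponentially with $n$ and their memory is unbounded. We have not settled necessity for irregular $\sigma$, or whether a deterministic method can guarantee finite length under (2.4).

## Appendix

### A Comparison with Meyer's Corollary and the Łojasiewicz Theory

Condition (2.1) is the decrease hypothesis of [12] with $\delta(x)=c\,\sigma(\|\nabla\phi(x)\|)$. The theorems of [1], [2] and [12] cover all sequences satisfying certain step conditions, at the price of an assumption on $\phi$. Theorem 2.1(a) and (b) cover all of $\mathcal F$, but for specially designed methods, whose jumps need not satisfy those step conditions.

The estimate by $\int du/\psi(u)$ in Theorem 4.2 is the Łojasiewicz–Kurdyka length argument [11]. We apply it only to the steps at which the gradient inequality happens to hold. Lemma 4.1 controls the others.

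### A Comparison with Known Counterexamples

Curry [9] described a nonconvergent steepest descent sequence, and [1] gives a smooth example for the gradient flow. Bolte and Pauwels [6] treat exact line search on convex functions, and Besançon and Le [5] treat AdaGrad and gradient descent on nonconvex ones. Each of these examples addresses specified dynamics. Theorem 2.1(c) and (d) apply to every method in the stated class, whatever its directions or memory. Constructing an objective in response to a method's evaluations is the resisting oracle idea of [13].

### Trapping Methods and Online Algorithms

Grid sampling was combined with descent by Vavasis [15]. Our phases follow the cut-and-flow scheme of Bubeck and Mikulincer [8]. Trapping was sharpened by Hollender and Zampetakis [10] and extended to higher smoothness by Zhou, Sugiyama and Suzuki [16]. Those works bound the cost of finding one approximately stationary point at a prescribed accuracy. Here a single phase may last forever, and the main task is to control the motion that (2.1) forces during it.

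Volume estimates for branch and bound, of the kind used in Lemma 4.1, are familiar in Lipschitz optimization (see [3]). The harmonic number in Lemma 3.2 comes from the randomized strategy for uniform metrical task systems [7], and the use of such strategies on a hierarchy of scales appears in [4]. The additional step in Theorem 3.3 is to charge the forced gradient steps to the excesses of the cells. This is what reaches the boundary case $\sigma(t)=t^q$, $q\ge2$, which no deterministic method can reach.
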